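# Minimax Rates for Fusing Score-based Generative Models via Kullback–Leibler Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

ScoreFusion (Liu et al., 2025) learns a target distribution from $n$ samples by combining $k$ pre-trained diffusion models. Its main theorem states a total variation error of order $n^{-1/4}$. We determine the minimax error of this problem up to universal constants, jointly in $n$, $k$, the confidence level, the misspecification, the accuracy of the pre-trained models and the overlap of their populations. The sampling error is $\sqrt{k/n}$ in every dimension, and the exponent $1/4$ is optimal only when $k\gtrsim\sqrt n$. For bounded overlap constants, a convex program attains the minimax error in polynomial time. The method adds a rejection step to the ScoreFusion sampler, which is otherwise inconsistent even for Gaussians. We also give an oracle inequality for the unmodified sampler that needs no overlap. For fixed $k$ and bounded networks its remainder is $\sqrt{\log\log n/n}$, and we prove that the iterated logarithm is necessary.

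## 1 INTRODUCTION

This paper determines how well a target distribution $\nu$ can be learned from $n$ samples and $k$ pre-trained diffusion models, when $\nu$ is close to a Kullback–Leibler (KL) barycenter of the auxiliary populations on which the models were trained.

The problem is due to Liu et al. (2025). Their method, ScoreFusion, fits weights by score matching on a short time interval $[0,\tilde T]$ and then runs the backward diffusion with the weighted average of the auxiliary scores. We call this second step the *linear sampler*. Their Theorem 4 states that, with probability at least $1-\delta$,
$$
\mathrm{TV}(\nu,\hat\nu)\le \mathcal O\Big(\epsilon_1+\sqrt k\,\tilde T^{1/4}+\big(\log(1/\delta)/n\big)^{1/4}+\mathrm{SE}\Big).\tag{1}
$$
Here $\epsilon_1^2$ bounds the KL divergence from $\nu$ to a barycenter, SE is the error of the auxiliary models, and the hidden constants depend on the auxiliaries.

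Improving (1) takes more than a sharper concentration inequality. Its proof identifies the output of the linear sampler with the barycenter (their Lemma 6). However, averaging scores does not commute with adding noise (Du et al., 2023; Bradley and Nakkiran, 2024), and Proposition 2 shows that no choice of weights repairs the difference. Jaimungal and Pesenti (2024) and Skreta et al. (2025) found the Feynman–Kac weight that corrects the sampler. We use a discrete form of their correction.

On the statistical side, the closest results assume that the auxiliary densities are known. Barycenters then form an exponential family, for which the minimum distance method of Yatracos (1985) has error $\sqrt{k/n}$ (Devroye and Lugosi, 2001). Butucea et al. (2017) use geometric mixtures to compete with the best single density, and Compton et al. (2026) treat arithmetic mixtures. The change of rate at $k\approx\sqrt n$, and the use of Maurey's sampling argument to prove it, are familiar from convex aggregation (Nemirovski, 2000; Tsybakov, 2003; Rigollet, 2012).

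In fusion the densities are unknown, and each network is accurate only under its own population. One must therefore find how much the barycenter amplifies the network errors. Ren et al. (2026) prove a stability bound of this kind for guided discrete diffusions under regularity and coverage conditions. We obtain the exact order of the amplification in our setting.

The contributions are the following.

- **The minimax error of fusion.** Theorem 1 replaces $n^{-1/4}$ in (1) by $\sqrt{k/n}$ or better. It removes the $\tilde T$ term and the factor $\sqrt k$ in SE, measures misspecification in total variation, and has universal constants. Theorem 3 shows that each of its four terms is optimal. This includes an overlap factor that (1) does not display and that no method can avoid.
- **A convex implementation.** Theorem 2 attains the same bound up to the square root of the logarithm of the overlap constant.
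- **The rate for the linear sampler.** Theorem 4 competes with the best output of the unmodified sampler, with no assumption on overlap or accuracy, and gives a matching lower bound.

Section 2 fixes the setting, Section 3 describes the methods, Section 4 states the convergence results, and Section 5 concludes. The proofs are in the Supplementary Materials.

## 2 PRELIMINARIES AND SETUP

### 2.1 Notations

The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to universal constants. Throughout, $k\ge2$ and $0<\delta\le1/10$. The probability simplex in $\mathbb R^k$ is $\Delta_k$, and $|\lambda|_0$ is the number of nonzero entries of $\lambda$. The standard Gaussian law is $\gamma$. We identify laws with their densities and write $Pf=\mathbb E_Pf$. We set $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Then $\mathrm{TV}\le H\le\sqrt{D_{\rm KL}}$ and $\mathrm{TV}\le\sqrt{D_{\rm KL}/2}$.

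### 2.2 Barycenter Problems and Kullback–Leibler Divergence

The auxiliary populations $\mu_1,\dots,\mu_k$ have densities $p_1,\dots,p_k$ on $\mathbb R^d$. For $\lambda\in\Delta_k$ with $Z_\lambda=\int\prod_ip_i^{\lambda_i}>0$, let $\mu_\lambda$ have density $p_\lambda=\prod_ip_i^{\lambda_i}/Z_\lambda$. The identity
$$
\sum_i\lambda_iD_{\rm KL}(\mu\|\mu_i)=D_{\rm KL}(\mu\|\mu_\lambda)-\log Z_\lambda
$$
shows that $\mu_\lambda$ minimizes the left side over $\mu$. It is called the KL barycenter. The same formula applies on any other space.

### 2.3 Background on Diffusion Models

**Forward process.** After rescaling time and space, the forward process is $dX=-X\,dt+\sqrt2\,dW$. Observing it at times $0,h,\dots,Nh=T$ gives a path $\omega=(x_0,\dots,x_N)$. Write $\mu F$ for the law of $\omega$ when $x_0\sim\mu$, and put
$$
P_i=\mu_iF,\qquad P_\lambda=\mu_\lambda F,\qquad Q=\nu F .
$$

**Backward process.** Model $i$ consists of measurable maps $s^i_l:\mathbb R^d\to\mathbb R^d$, which we call networks, estimating the score at time $lh$. As in Liu et al., the score is frozen within each step. With $v=e^{2h}-1$, this gives the chain
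$$
x_N\sim\gamma,\qquad x_{l-1}\sim\mathcal N\big(a^i_l(x_l),vI\big),\qquad a^i_l(x)=e^hx+2(e^h-1)s^i_l(x).
$$
Its path density $\hat P_i(\omega)$ is positive and is computed with $N$ network evaluations.

The linear sampler is the chain with means $a^\lambda_l=\sum_i\lambda_ia^i_l$. We denote its path law by $S_\lambda$ and the law of its output $x_0$ by $\hat p_\lambda$.

## 3 KL BARYCENTER AND FUSION METHODS

### 3.1 KL Barycenter Problems

Let $\hat P_\lambda=\prod_i\hat P_i^{\lambda_i}/\hat Z_\lambda$ be the barycenter of the trained chains, and let $\hat\nu_\lambda$ be its $x_0$-marginal. The next statement is the discrete form of the correction of Jaimungal and Pesenti (2024) and Skreta et al. (2025).

**Proposition 1.** *If $Z_\lambda>0$, the barycenter of $P_1,\dots,P_k$ is $P_\lambda$, with normalizing constant $Z_\lambda$. Moreover, for every $\lambda\in\Delta_k$,*
$$
\hat P_\lambda=\frac{e^{-V_\lambda}S_\lambda}{\hat Z_\lambda},\qquad V_\lambda(\omega)=\frac1{2v}\sum_{l=1}^N\sum_{i=1}^k\lambda_i\|a^i_l(x_l)-a^\lambda_l(x_l)\|^2 .
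$$
*Hence a path drawn from $S_\lambda$ and accepted with probability $e^{-V_\lambda}$ has law $\hat P_\lambda$. The expected number of proposals is $1/\hat Z_\lambda$.*

Without the factor $e^{-V_\lambda}$, the error stays bounded away from zero for all weights. The example adapts the Gaussian computation of Bradley and Nakkiran (2024).

**Proposition 2.** *Let $\mu_1=\mathcal N(0,\mathrm{diag}(2,1))$, $\mu_2=\mathcal N(0,\mathrm{diag}(1,2))$ and $\nu=\mu_{(1/2,1/2)}$, and let the networks be the exact scores. Then*
$$
\liminf_{T\to\infty}\ \liminf_{N\to\infty}\ \inf_{\lambda\in\Delta_2}\mathrm{TV}(\nu,\hat p_\lambda)>0 .
$$

By symmetry, the population score matching weights here are $(1/2,1/2)$. So $\epsilon_1=0$, and the right side of (1) can be made arbitrarily small.

The example meets every assumption of Liu et al. except compact support. That assumption, read literally, contradicts their requirement of a time-uniform Lipschitz constant. Indeed, the score at time $t$ is $(e^{-t}\mathbb E[X_0\mid X_t=x]-x)/(1-e^{-2t})$, whose Lipschitz constant is at least $1/(1-e^{-2t})$ when $X_0$ is bounded. We use neither assumption.

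### 3.2 Fusion Methods

Noise each target sample once, independently, and let $Q_n$ be the empirical law of the resulting $n$ paths. We give two calibration rules.

**Minimum distance.** This is a penalized Yatracos rule in the spirit of Biau and Devroye (2005). Its inputs are laws $G_\lambda$, functions $g_\lambda$, and an integer $D\ge1$. Put $A_{\lambda\lambda'}=\{g_\lambda>g_{\lambda'}\}$ and
$$
w(\lambda)=C_0\sqrt{\frac{|\lambda|_0\log(2eDk/|\lambda|_0)+\log(1/\delta)}{n}},
$$
where $C_0$ is a large universal constant. Let $\hat\lambda$ minimize, to within $1/n$,
$$
\mathrm{crit}(\lambda)=w(\lambda)+\sup_{\lambda'}\big\{G_\lambda(A_{\lambda\lambda'})-Q_n(A_{\lambda\lambda'})-w(\lambda')\big\}.\tag{2}
$$
Both $\lambda$ and $\lambda'$ range over the rational points of $\Delta_k$. Except in Theorem 4, we take $G_\lambda=\hat P_\lambda$, $g_\lambda=\log\hat P_\lambda$ and $D=1$. The rule then uses only the networks and the sample.

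**Convex calibration.** Given $B\ge1$, let $f_i$ be $\log(\hat P_i/\hat P_1)$ clipped to $[-B,B]$, and let $f=(f_1,\dots,f_k)$. Draw
$$
n'=\big\lceil Ce^{4B}n^2\big(k\log(12nB)+\log(1/\delta)\big)\big\rceil
$$
independent paths $\omega'_j$ from $\hat P_1$. Let $\tilde\lambda$ maximize over $\Delta_k$, to within $1/n$,
$$
\langle\lambda,Q_nf\rangle-\log\Big(\frac1{n'}\sum_{j=1}^{n'}e^{\langle\lambda,f(\omega'_j)\rangle}\Big).\tag{3}
$$
This is Monte Carlo maximum likelihood (Geyer and Thompson, 1992) with clipped features.

> **Algorithm 1: Corrected fusion**
>
> **I. Calibration phase.** Noise the target sample and compute weights $\lambda$ by (2) or (3).
>
> **II. Sampling phase.** Draw $\omega\sim S_\lambda$. With probability $e^{-V_\lambda(\omega)}$ return $x_0$. Otherwise repeat.

The output has law $\hat\nu_\lambda$. All probabilities below refer to the target sample and the randomness of the calibration phase.

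## 4 CONVERGENCE RESULTS

The first assumption says that each model is accurate for its own population.

**Assumption 1.** $D_{\rm KL}(P_i\|\hat P_i)\le\varepsilon^2$ for every $i$.

Suppose, as Liu et al. do, that the true scores are $L$-Lipschitz with $L\ge1$ and $h\lesssim1/L$, the second moments are at most $M$, and the $L^2$ score errors are at most $\epsilon_{\rm score}$. By Chen et al. (2023), Assumption 1 then holds with
$$
\varepsilon\lesssim e^{-T}\max_i\sqrt{D_{\rm KL}(\mu_i\|\gamma)}+\sqrt T\big(\epsilon_{\rm score}+L\sqrt{dh}+Lh\sqrt M\big).\tag{4}
$$
Apart from the form of the initialization term, this is SE without its factor $\sqrt k$.

**Assumption 2.** For some $B\ge1$ and $\rho=e^B$, we have $Z_\lambda>0$ and $p_\lambda\le\rho\,p_i$ for all $\lambda\in\Delta_k$ and all $i$.

We call $\rho$ the overlap constant. If $p_i\le\rho_0p_j$ for all $i,j$, one can take $\rho=\max(e,\rho_0^2)$. This covers log-densities that are bounded on a common support, which Liu et al. use when they apply Hoeffding's inequality in the proof of their Theorem 3.

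**Proposition 3.** *Suppose that Assumption 1 holds.*

*(a) If $Z_\lambda>0$, then $\mathrm{TV}(P_\lambda,\hat P_\lambda)\le Z_\lambda^{-1}\sum_{i:\lambda_i>0}(\sqrt2\,\varepsilon)^{\lambda_i}$.*

*(b) Under Assumption 2, $D_{\rm KL}(P_\lambda\|\hat P_\lambda)\le\rho\varepsilon^2$ and $1/\hat Z_\lambda\le\rho\,e^{1+\rho\varepsilon^2}$ for every $\lambda$.*

Define
$$
\psi=\psi(n,k,B)=\begin{cases}\sqrt{k/n},&k\le B\sqrt n,\\[4pt] \Big(\dfrac{B^2}{n}\log\dfrac{ek}{B\sqrt n}\Big)^{1/4},&k>B\sqrt n.\end{cases}
$$
In both cases $\psi\le\sqrt{k/n}$.

**Theorem 1.** *Under Assumptions 1 and 2, for every target $\nu$, with probability at least $1-\delta$,*
$$
\mathrm{TV}(\nu,\hat\nu_{\hat\lambda})\le\underbrace{3\inf_\lambda\mathrm{TV}(\nu,\mu_\lambda)}_{\text{misspecification}}+\underbrace{3\sqrt{\rho/2}\;\varepsilon}_{\text{auxiliary error}}+\underbrace{C\,\psi(n,k,B)}_{\text{sampling error}}+\underbrace{C\sqrt{\log(1/\delta)/n}}_{\text{confidence}} .
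$$
*Without either assumption, with probability at least $1-\delta$,*
$$
\mathrm{TV}(\nu,\hat\nu_{\hat\lambda})\le\inf_{\lambda:Z_\lambda>0}\Big\{3\,\mathrm{TV}(\nu,\mu_\lambda)+3\,\mathrm{TV}(P_\lambda,\hat P_\lambda)+C\sqrt{\tfrac{|\lambda|_0\log(2ek/|\lambda|_0)+\log(1/\delta)}{n}}\Big\}.\tag{5}
$$

The estimator does not need to know $\rho$, $\varepsilon$ or the sparsity of the best weights. A sampling error of $\alpha$ requires $n\gtrsim k/\alpha^2$, whereas (1) requires order $\alpha^{-4}$. By (5) and Proposition 3(a), the method is consistent in the example of Proposition 2. When Assumption 2 holds and $\rho\varepsilon^2\le1$, each generated sample costs at most $e^2\rho$ runs of the linear sampler on average.

We do not claim that (2) can be minimized efficiently. Rule (3) can be, and it loses a factor $\sqrt B=\sqrt{\log\rho}$.

**Theorem 2.** *Under Assumptions 1 and 2, for every target $\nu$, with probability at least $1-\delta$,*
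$$
\mathrm{TV}(\nu,\hat\nu_{\tilde\lambda})\lesssim\sqrt B\,\Big(\inf_\lambda H(\nu,\mu_\lambda)+\sqrt\rho\,\varepsilon+\psi(n,k,B)+\sqrt{\log(1/\delta)/n}\Big).
$$
*Computing $\tilde\lambda$ takes $\mathrm{poly}(n,k,d,N,\rho,\log(1/\delta))$ arithmetic operations and network evaluations.*

The misspecification terms of both theorems are controlled by $\epsilon_1$ in (1), since $\mathrm{TV}\le H\le\sqrt{D_{\rm KL}}$. The next result shows that no method improves on Theorem 1, whatever its sampler or running time.

**Theorem 3.** *Fix $n\ge1$, $k\ge2$, $B\ge1$, $\varepsilon>0$, $\eta\ge0$ and $\delta\le1/10$. There exist $d\lesssim n+k$, a time grid and networks with the following property. For every estimator $\hat\nu$ based on the networks and $n$ target samples, there are auxiliaries satisfying Assumptions 1 and 2, and a target with $\inf_\lambda D_{\rm KL}(\nu\|\mu_\lambda)\le\eta^2$, such that with probability greater than $\delta$,*
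$$
\mathrm{TV}(\nu,\hat\nu)\ge c\min\Big\{1,\ \eta+\sqrt\rho\,\varepsilon+\psi(n,k,B)+\sqrt{\log(1/\delta)/n}\Big\}.
$$

In particular, once $\rho\varepsilon^2\ge1$, no dimension-free guarantee relative to the barycenters is possible. One can still compete with the best output of the linear sampler, and this needs only bounded disagreement between the networks.

**Assumption 3.** For some $\kappa\ge1$, we have $\frac1v\sum_l\|a^i_l(x_l)-a^1_l(x_l)\|^2\le\kappa$ for every $i$ and every path.

If $\|s^i_l-s^1_l\|\le A$ everywhere, one can take $\kappa=\max(1,2TA^2)$, because $4(e^h-1)^2/v\le2h$.

**Theorem 4.** *Let $K=\kappa+\log n$.*

*(a) Under Assumption 3 there are weights $\check\lambda$, given by a rule of the form (2), such that for every target $\nu$, with probability at least $1-\delta$,*
$$
\mathrm{TV}(\nu,\hat p_{\check\lambda})\le3\inf_\lambda\mathrm{TV}(\nu,\hat p_\lambda)+C\sqrt{\frac{k\log(eK)+\log(1/\delta)}{n}} .
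$$

*(b) If $K\ge Ck^4$, there are a dimension, a time grid and networks satisfying Assumption 3 with the following property. For every estimator $\hat\nu$ there is a target $\nu=\hat p_\lambda$ such that, with probability at least $1/8$,*
$$
\mathrm{TV}(\nu,\hat\nu)\ge c\min\big\{1,\sqrt{k\log(eK)/n}\big\}.
$$

Part (a) improves (1) for the original sampler on every instance with bounded networks where (1) is valid. On such an instance, letting $n\to\infty$ and $\tilde T\to0$ in (1) gives $\inf_\lambda\mathrm{TV}(\nu,\hat p_\lambda)\le\mathcal O(\epsilon_1+\mathrm{SE})$. The other two terms of (1) are then replaced by a remainder of order $\sqrt{\log\log n/n}$ for fixed $k$ and $\kappa$.

Part (b) shows that this remainder is optimal in the generality of (a). Its networks are not the scores of any auxiliary populations. By contrast, the remainder for the corrected sampler is at most of order $\sqrt{k/n}$ for all networks.

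## 5 CONCLUSION

Theorems 1 and 3 determine the minimax total variation error of KL barycenter fusion in all parameters. Theorem 4 does the same for the linear sampler when $k$ is fixed and $n$ is large. We leave open whether an efficient calibration can avoid the factor $\sqrt{\log\rho}$ in Theorem 2, and whether the rate in Theorem 4(a) can be attained efficiently.

# Supplementary Materials

Section A lists the published results that we use. Sections B and C prove the results of Sections 3 and 4.

## A BASIC TOOLS

**(T1) Discretization** (Chen et al., 2023, the path-space bound behind their Theorem 2). Under the conditions stated before (4), the KL divergence from the true backward process to the discretized one, both started from the true time-$T$ marginal, is $\lesssim T(\epsilon_{\rm score}^2+L^2dh+L^2h^2M)$.

By the chain rule, starting the discretized process from $\gamma$ adds at most $e^{-2T}D_{\rm KL}(\mu_i\|\gamma)$. Restricting to the grid then gives (4).

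Call a density $p$ *regular* if $p/\gamma$ is smooth, is bounded above and away from zero, and has bounded first and second derivatives. The Ornstein–Uhlenbeck semigroup preserves these bounds, so the scores are Lipschitz uniformly in time. For regular auxiliaries and exact scores, (4) is therefore arbitrarily small when $T$ and then $N$ are large.

**(T2) Uniform deviations** (Devroye and Lugosi, 2001, Chapters 2–4). For a countable class of sets of VC dimension $V$, with probability at least $1-\delta'$, we have $\sup_A|Q_n(A)-Q(A)|\lesssim\sqrt{(V+\log(1/\delta'))/n}$.

**(T3) Polynomial classes** (Anthony and Bartlett, 1999, Theorem 8.3). If $\theta\mapsto g(\theta,\omega)$ is a polynomial of degree at most $D$ on $\mathbb R^q$ for each $\omega$, the sets $\{g(\theta,\cdot)>0\}$ have VC dimension at most $2q\log_2(12D)$.

**(T4) Fano and Birgé inequalities** (Massart, 2007, Chapter 2). Let $\nu_1,\dots,\nu_J$ have pairwise TV distances at least $r$, and let $nD_{\rm KL}(\nu_j\|\nu_*)\le\frac12\log J$ for all $j$. Suppose that $J\ge8$, or that $J\ge2$ and $\nu_*$ is one of the $\nu_j$. Then every estimator has error at least $r/2$ with probability at least $1/8$ under some $\nu_j$.

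**(T5) Packing** (Massart, 2007, Lemmas 4.7 and 4.10). For $1\le m\le q$ there are $J\ge2$ vectors in $\{0,1\}^q$, each with at most $m$ ones, with pairwise Hamming distances $\gtrsim m$ and $\log J\gtrsim m\log(eq/m)$.

## B PROOF OF RESULTS IN SECTION 3

### B.1 Proof of Proposition 1

We have $P_i(\omega)=p_i(x_0)F(x_1,\dots,x_N\mid x_0)$ with the same $F$ for all $i$. Hence $\prod_iP_i^{\lambda_i}=Z_\lambda P_\lambda$. For the trained chains, apply
$$
\sum_i\lambda_i\|y-a^i\|^2=\|y-a^\lambda\|^2+\sum_i\lambda_i\|a^i-a^\lambda\|^2
$$
to each Gaussian transition. This gives $\prod_i\hat P_i^{\lambda_i}=e^{-V_\lambda}S_\lambda$. Since $V_\lambda\ge0$, rejection sampling applies, with acceptance probability $\hat Z_\lambda$. ∎

### B.2 Proof of Proposition 2

Here $\nu=\mathcal N(0,\frac43I)$. Given $\lambda$, choose a coordinate $i$ with $\lambda_i\ge1/2$. In that coordinate the averaged score is $x\mapsto-c_tx$, where $c_t=1-\lambda_ie^{-2t}/(1+e^{-2t})$. The coordinate stays centered Gaussian. Its variances satisfy $\sigma_N^2=1$ and
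$$
\sigma_{l-1}^2=\big(1+2h(1-2c_{lh})+O(h^2)\big)\sigma_l^2+2h+O(h^2).
$$
As $N\to\infty$, $\sigma_0^2$ converges uniformly in $\lambda$ to $E(T)+2\int_0^TE(t)\,dt$, where
$$
E(t)=\exp\Big(2\int_0^t(1-2c_s)\,ds\Big)=e^{-2t}\Big(\frac2{1+e^{-2t}}\Big)^{2\lambda_i}.
$$
Since $2\lambda_i\ge1$, this limit is at least $\int_{e^{-2T}}^1\frac{2\,dz}{1+z}$, which tends to $2\log2>4/3$. The limit in the proposition is therefore at least $\mathrm{TV}(\mathcal N(0,4/3),\mathcal N(0,2\log2))>0$. ∎

## C PROOF OF RESULTS IN SECTION 4

### C.1 Basic Lemmas

**Lemma 1.** *Let $\lambda\mapsto G_\lambda$ be TV-continuous on $\Delta_k$, and suppose that*

*(i) $G_\lambda(A_{\lambda\lambda'})-G_{\lambda'}(A_{\lambda\lambda'})\ge\mathrm{TV}(G_\lambda,G_{\lambda'})-2/n$ for all $\lambda,\lambda'$;*

*(ii) for fixed supports of $\lambda,\lambda'$, of sizes $s,s'$, the sets $A_{\lambda\lambda'}$ have VC dimension $\lesssim(s+s')\log(2D)$.*

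*If $Q_n$ is the empirical law of $n$ independent draws from any law $Q$, then with probability at least $1-\delta$,*
$$
\mathrm{TV}(Q,G_{\hat\lambda})\le\inf_{\lambda\in\Delta_k}\{3\,\mathrm{TV}(Q,G_\lambda)+4w(\lambda)\}+3/n .
$$

*Proof.* Give each support of size $s$ the weight $(2ek/s)^{-s}$. These weights sum to at most one. Apply (T2) to each pair of supports, with $\delta'$ equal to $\delta$ times the product of their weights. With probability at least $1-\delta$,
$$
|(Q_n-Q)(A_{\lambda\lambda'})|\le w(\lambda)+w(\lambda')\quad\text{for all rational }\lambda,\lambda'.
$$
On this event, $\mathrm{crit}(\lambda)\le\mathrm{TV}(Q,G_\lambda)+2w(\lambda)$ for every rational $\lambda$. With $A=A_{\hat\lambda\lambda}$,
$$
\begin{aligned}
\mathrm{TV}(G_{\hat\lambda},G_\lambda)-\tfrac2n&\le(G_{\hat\lambda}-Q_n)(A)+(Q_n-Q)(A)+(Q-G_\lambda)(A)\\
&\le\big[\mathrm{crit}(\hat\lambda)-w(\hat\lambda)+w(\lambda)\big]+\big[w(\hat\lambda)+w(\lambda)\big]+\mathrm{TV}(Q,G_\lambda)\\
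&\le2\,\mathrm{TV}(Q,G_\lambda)+4w(\lambda)+\tfrac1n .
\end{aligned}
$$
The triangle inequality proves the bound for rational $\lambda$. Rational points are dense in the relative interior of each face of $\Delta_k$, so continuity extends it to all $\lambda$. ∎

**Lemma 2.** *Let $k>B\sqrt n$ and $m=\max\{1,\lfloor B^2/\psi^2\rfloor\}$. Then*
$$
m<k,\qquad \min(\psi,1)\sqrt m\le B,\qquad m\log(ek/m)\ge n\psi^2/2 .
$$
*If $\psi\le1$, then also $B/\sqrt m\le\sqrt2\,\psi$ and $m\log(2ek/m)\le3n\psi^2$.*

*Proof.* Put $\ell=\log(ek/(B\sqrt n))\ge1$ and $m_0=B^2/\psi^2=B\sqrt{n/\ell}$, so that $m_0\ell=n\psi^2$. We have $m_0/2\le m\le\max(1,m_0)\le B\sqrt n$, which gives the first three claims. If $\psi\le1$, then $m_0\ge1$, so $m_0/2\le m\le m_0$. Finally, $\log(2ek/m)\le\ell+\log(4\sqrt\ell)\le3\ell$. ∎

### C.2 Proof of Proposition 3

Let $G=\prod_iP_i^{\lambda_i}$ and $\hat G=\prod_i\hat P_i^{\lambda_i}$.

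(a) Replace the factors one at a time, and use $|y^t-z^t|\le|y-z|^t$ for $0<t\le1$. The inequalities of Hölder and Pinsker give
$$
\|G-\hat G\|_1\le\sum_{i:\lambda_i>0}\|P_i-\hat P_i\|_1^{\lambda_i}\le\sum_{i:\lambda_i>0}(\sqrt2\,\varepsilon)^{\lambda_i}.
$$
Since $|Z_\lambda-\hat Z_\lambda|\le\|G-\hat G\|_1$, normalizing gives $\mathrm{TV}(P_\lambda,\hat P_\lambda)\le\|G-\hat G\|_1/Z_\lambda$.

(b) Assumption 2 at the vertices gives $P_i\le\rho P_j$ for all $i,j$. Thus $Z_\lambda\ge1/\rho$, and $E=\{P_i>0\}$ does not depend on $i$. On $E$ put $u_i=\log(P_i/\hat P_i)$ and $U=\sum_i\lambda_iu_i$. These functions are $P_\lambda$-integrable because $P_\lambda\le\rho P_i$. The function $\varphi(u)=e^{-u}-1+u$ is convex and nonnegative, and
$$
P_i\varphi(u_i)+\hat P_i(E^c)=D_{\rm KL}(P_i\|\hat P_i)\le\varepsilon^2 .
$$
By the AM–GM inequality on $E^c$, we have $\hat Z_\lambda/Z_\lambda\le P_\lambda e^{-U}+\rho\sum_i\lambda_i\hat P_i(E^c)$. Using $\log z\le z-1$ and then convexity,
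$$
\begin{aligned}
D_{\rm KL}(P_\lambda\|\hat P_\lambda)=P_\lambda U+\log\frac{\hat Z_\lambda}{Z_\lambda}&\le P_\lambda\varphi(U)+\rho\sum_i\lambda_i\hat P_i(E^c)\\
&\le\sum_i\lambda_i\big[P_\lambda\varphi(u_i)+\rho\hat P_i(E^c)\big]\le\rho\varepsilon^2 .
\end{aligned}\tag{6}
$$
The divergence is nonnegative, so $\log(Z_\lambda/\hat Z_\lambda)\le P_\lambda U\le1+P_\lambda\varphi(U)\le1+\rho\varepsilon^2$. This bounds $1/\hat Z_\lambda$. ∎

The same argument handles the clipped family $R_\lambda\propto e^{\langle\lambda,f\rangle}\hat P_1$.

**Lemma 3.** *Under Assumptions 1 and 2, $D_{\rm KL}(P_\lambda\|R_\lambda)\le2\rho\varepsilon^2$ for every $\lambda$.*

*Proof.* Put $\tilde P_i=e^{f_i}\hat P_1$. Then $R_\lambda\propto\prod_i\tilde P_i^{\lambda_i}$ and $\tilde P_i\le\hat P_1+\hat P_i$. On $E$, the true log-ratio $f_i^*=\log(P_i/P_1)$ lies in $[-B,B]$. So $f_i$ lies between $f_i^*$ and the unclipped value $f_i^*+u_1-u_i$.

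It follows that $\tilde u_i=\log(P_i/\tilde P_i)=f_i^*+u_1-f_i$ lies between $u_1$ and $u_i$. Hence $\varphi(\tilde u_i)\le\varphi(u_1)+\varphi(u_i)$. The first two inequalities of (6) do not use the normalization of $\hat P_i$. Applied to $\tilde P_i$, they give the bound $2\rho\varepsilon^2$. ∎

### C.3 Proof of Theorem 1

Apply Lemma 1 with $G_\lambda=\hat P_\lambda$. Continuity follows from dominated convergence. Condition (i) holds because $A_{\lambda\lambda'}=\{\hat P_\lambda>\hat P_{\lambda'}\}$. For fixed supports, these sets are affine halfspaces in at most $s+s'$ features $\log\hat P_i$, which gives (ii). Since
$$
\mathrm{TV}(\nu,\hat\nu_{\hat\lambda})\le\mathrm{TV}(Q,\hat P_{\hat\lambda}),\qquad\mathrm{TV}(Q,\hat P_\lambda)\le\mathrm{TV}(\nu,\mu_\lambda)+\mathrm{TV}(P_\lambda,\hat P_\lambda),
$$
we obtain (5).

Now impose the assumptions. Proposition 3(b) gives $\mathrm{TV}(P_\lambda,\hat P_\lambda)\le\sqrt{\rho/2}\,\varepsilon$ for all $\lambda$. If $k\le B\sqrt n$, the theorem follows from $s\log(2ek/s)\le k\log(2e)$ for $s\le k$. If $\psi>1$, it is trivial.

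In the remaining case take $m$ from Lemma 2. Fix $\lambda$, and let $\bar\lambda$ be the empirical distribution of $m$ independent indices drawn from $\lambda$. With $f_i^*=\log(p_i/p_1)$,
$$
D_{\rm KL}(\mu_\lambda\|\mu_{\bar\lambda})=-\mu_\lambda\langle\bar\lambda-\lambda,f^*\rangle+\log\mu_\lambda e^{\langle\bar\lambda-\lambda,f^*\rangle}.
$$
The first term has mean zero. For each $x$, the numbers $f_i^*(x)$ lie in an interval of length $B$. By Jensen's inequality and Hoeffding's lemma, the second term has mean at most $B^2/(8m)$.

Some $\bar\lambda$ therefore satisfies $|\bar\lambda|_0\le m$ and $\mathrm{TV}(\mu_\lambda,\mu_{\bar\lambda})\le B/(4\sqrt m)$. Insert it in (5), use Lemma 2, and take the infimum over $\lambda$. ∎

### C.4 Proof of Theorem 2

Assume $\psi\le1$, since otherwise the bound is trivial. Put $\zeta^2=\psi^2+\log(1/\delta)/n$. Fix a deterministic $\lambda^\circ$ that minimizes $H(\nu,\mu_\lambda)$ to within $1/n$. Write $R=R_{\lambda^\circ}$ and $r=H(Q,R)$. By Lemma 3, $r\le H(\nu,\mu_{\lambda^\circ})+\sqrt{2\rho}\,\varepsilon$.

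*Step 1: Monte Carlo error.* The function $\log\hat P_1e^{\langle\lambda,f\rangle}$ and its empirical version in (3) are $B$-Lipschitz in the $\ell_1$ norm. Take a $1/(4nB)$-net of $\Delta_k$ with at most $(12nB)^k$ points. The integrands lie in $[1/\rho,\rho]$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all the empirical averages on the net have relative error at most $1/(4n)$. The two functions then differ by at most $1/n$ on $\Delta_k$. Consequently $\ell=\log(R_{\tilde\lambda}/R)$ satisfies
$$
Q_n\ell\ge-3/n,\qquad|\ell|\le4B.\tag{7}
$$

*Step 2: the empirical process.* Let $\xi=(Q_n-Q)f$ and $\|u\|_Q^2=\mathrm{Var}_Q\langle u,f\rangle$. We claim that with probability at least $1-\delta/2$,
$$
\langle\lambda-\lambda^\circ,\xi\rangle\lesssim\zeta\|\lambda-\lambda^\circ\|_Q+B\zeta^2\quad\text{for all }\lambda\in\Delta_k.\tag{8}
$$
For fixed $u$ with $\|u\|_1\le2$, Bernstein's inequality gives, with probability at least $1-e^{-t}$,
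$$
\langle u,\xi\rangle\le\|u\|_Q\sqrt{2t/n}+2Bt/n.\tag{9}
$$

If $k\le B\sqrt n$, take $t=k\log5+\log(2/\delta)\lesssim n\zeta^2$. The symmetric convex body
$$
\mathcal C=\{u:\|u\|_1\le2,\ \|u\|_Q\le B\sqrt{t/n}\}
$$
has a $1/2$-net, in its own norm, of at most $5^k$ points. The supremum of a linear functional on $\mathcal C$ is at most twice its maximum on the net. So (9) and a union bound give $\sup_{\mathcal C}\langle u,\xi\rangle\le7Bt/n$. Scaling $u=\lambda-\lambda^\circ$ into $\mathcal C$ gives $\langle u,\xi\rangle\le7Bt/n+7\|u\|_Q\sqrt{t/n}$, which is (8).

If $k>B\sqrt n$, take $m$ from Lemma 2. At most $(2ek/m)^m$ points $\lambda'\in\Delta_k$ have $m\lambda'\in\mathbb Z^k$. So (9) holds for all the corresponding $u=\lambda'-\lambda^\circ$ with some $t\lesssim n\zeta^2$. Given any $\lambda$, average these inequalities over the random point $\bar\lambda$ of Section C.3. Since $\mathbb E\bar\lambda=\lambda$ and $\mathbb E\|\bar\lambda-\lambda\|_Q\le B/\sqrt m\lesssim\psi$, we again obtain (8).

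*Step 3: conclusion.* Let $\Gamma=D_{\rm KL}(R\|R_{\tilde\lambda})=-R\ell=R\varphi(-\ell)$. The inequality $\varphi(u)\ge u^2/(2+|u|)$ and $|\ell|\le4B$ give $\|\ell\|_{L^2(R)}\le\sqrt{6B\Gamma}$. The triangle and Cauchy–Schwarz inequalities give
$$
\|\ell\|_{L^2(Q)}\le\|\ell\|_{L^2(R)}+4Br,\qquad|(Q-R)\ell|\le r\big(\|\ell\|_{L^2(Q)}+\|\ell\|_{L^2(R)}\big).
$$
The function $\ell$ equals $\langle\tilde\lambda-\lambda^\circ,f\rangle$ plus a constant. So $\|\tilde\lambda-\lambda^\circ\|_Q\le\|\ell\|_{L^2(Q)}$, and (7) and (8) yield
$$
\Gamma\le\tfrac3n+(Q_n-Q)\ell+(Q-R)\ell\lesssim(r+\zeta)\sqrt{B\Gamma}+B(r+\zeta)^2 .
$$
Hence $\Gamma\lesssim B(r+\zeta)^2$. Apply the triangle inequality along $Q,R,R_{\tilde\lambda},P_{\tilde\lambda},\hat P_{\tilde\lambda}$. By Lemma 3 and Proposition 3(b),
$$
\mathrm{TV}(\nu,\hat\nu_{\tilde\lambda})\lesssim r+\sqrt\Gamma+\sqrt\rho\,\varepsilon,
$$
which is the stated bound.

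The features require $(n+n')kN$ network evaluations. The objective (3) is concave and its gradient entries are bounded by $2B$. Entropic mirror ascent therefore reaches accuracy $1/n$ in $O(B^2n^2\log k)$ steps. ∎

### C.5 Proof of Theorem 3

A sum of four terms is at most four times the largest, so it suffices to treat each term separately. In each construction the networks are exact scores of regular densities, on a grid chosen by (T1).

**The sampling term.** Let $d=q=k-1$ and $b=B/4$. Take $p_k=\gamma$ and $p_i(x)\propto\gamma(x)e^{b\sin x_i}$ for $i\le q$, where $x_i$ now denotes a coordinate. Assumption 1 holds by (T1). The barycenters are the product laws
$$
\nu_\theta\propto\gamma(x)\exp\Big(\sum_i\theta_i\sin x_i\Big),\qquad\theta\ge0,\quad\|\theta\|_1\le b.
$$
Since $|\log(\nu_\theta/\gamma)|\le2b$, Assumption 2 holds. For $\theta,\theta'\in[0,1]^q$ we claim
$$
D_{\rm KL}(\nu_\theta\|\nu_{\theta'})\le\tfrac12\|\theta-\theta'\|_2^2,\qquad\mathrm{TV}(\nu_\theta,\nu_{\theta'})\gtrsim\min(1,\|\theta-\theta'\|_2).\tag{10}
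$$
The first bound holds because the Hessian of the log-partition function is diagonal with entries at most one.

For the second, put $\ell=\log(\nu_{\theta'}/\nu_\theta)$ and let $X,X'\sim\nu_\theta$ be independent. Then
$$
2\,\mathrm{TV}(\nu_\theta,\nu_{\theta'})=\mathbb E|e^{\ell(X)}-1|\gtrsim\mathbb E\min(1,|\ell(X)|)\ge\tfrac12\mathbb E\min(1,|\ell(X)-\ell(X')|).
$$
The last difference is $\sum_i(\theta_i'-\theta_i)(\sin X_i-\sin X_i')$. The variables $\sin X_i-\sin X_i'$ are independent, symmetric and bounded, with variances bounded below. So the sum has second moment $\gtrsim\|\theta-\theta'\|_2^2$ and fourth moment $\lesssim\|\theta-\theta'\|_2^4$. The Paley–Zygmund inequality proves (10).

Take $m=q$ if $k\le B\sqrt n$, and take $m$ from Lemma 2 otherwise. In both cases $m\le q$, $\min(\psi,1)\sqrt m\le B$ and $m\log(eq/m)\gtrsim n\psi^2$. Put $t=c_1\min(\psi,1)$ and $\theta=tz/\sqrt m$, where $z$ ranges over the packing (T5). For small $c_1$, these points lie in $[0,1]^q$ and satisfy $\|\theta\|_1\le b$. By (10), their laws have pairwise TV distances $\gtrsim t$ and divergences at most $t^2\le(\log J)/(2n)$. Now (T4) gives error $\gtrsim\min(\psi,1)$ with probability at least $1/8>\delta$.

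**The confidence term.** In the same family compare $\theta=0$ with $\theta=te_1$, where $t=\frac14\min(1,\sqrt{\log(1/\delta)/n})$. Their TV distance is $\gtrsim t$. By the Bretagnolle–Huber inequality, every test errs under one of them with probability at least $\frac14e^{-nt^2/2}\ge\frac14\delta^{1/32}>\delta$.

**A family for the other two terms.** Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,-2]$ and zero on $[-1,\infty)$. For $d=\lceil Cn\rceil$, a random choice gives $J\ge8e^{2n}$ unit vectors $u\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. For $0<t\le1/8$ put
$$
\nu_u(x)=\gamma(x)\big(1+t\chi(z)\sin\langle u,y\rangle\big).
$$
Bounding KL by the chi-squared divergence gives $D_{\rm KL}(\nu_u\|\gamma)\le t^2$. Under $\gamma$, for $u\ne u'$,
$$
\mathbb E\big|\sin\langle u,y\rangle-\sin\langle u',y\rangle\big|\ge\tfrac12\mathbb E\big(\sin\langle u,y\rangle-\sin\langle u',y\rangle\big)^2=e^{-1}\big(\sinh1-\sinh\langle u,u'\rangle\big)\gtrsim1 .
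$$
So the $\nu_u$ have pairwise TV distances $\gtrsim t$. By (T4), every estimator has error $\gtrsim t$ with probability at least $1/8$ under some $\nu_u$, provided the networks do not depend on $u$.

**The misspecification term.** Take every $\mu_i=\gamma$ and $t=\min(1,\eta)/8$. Then $D_{\rm KL}(\nu_u\|\mu_\lambda)\le\eta^2$, as required.

**The auxiliary term.** Take $t=\min(1,\sqrt\rho\,\varepsilon)/8$. We construct auxiliaries for which $\nu_u$ is an exact barycenter, while one set of networks is accurate for every $u$.

Let $g$ be smooth, odd and nondecreasing, with $g=\frac12\log(\rho/2)$ on $[1,\infty)$. Define the regular densities $p_\pm\propto\gamma(x)e^{\pm g(z)}$. They have the same normalizing constant, so $p_+/p_-\in[2/\rho,\rho/2]$. Also
$$
p_+(z\le-1)=\frac2\rho\,p_+(z\ge1)\le\frac2\rho .
$$
Let model 1 use the exact scores of $p_+$, and let all other models use those of $p_-$. Put $W_u=(\nu_u/\gamma)^2$ and define
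$$
p_1=\frac{W_u\,p_+}{\mathbb E_{p_+}W_u},\qquad p_2=\dots=p_k=p_- .
$$
Then $\sqrt{p_1p_2}\propto\nu_u$, so $\nu_u$ is the barycenter with weights $(\frac12,\frac12,0,\dots,0)$.

We first check Assumption 2. Since $1\le\mathbb E_{p_+}W_u\le1+t^2$, we have $p_1/p_+\in[1/2,2]$, and hence $p_1/p_2\in[1/\rho,\rho]$. For $\alpha\in[0,1]$, it follows that $p_1^\alpha p_2^{1-\alpha}\le\rho^{1-\alpha}p_1$ and $\int p_1^\alpha p_2^{1-\alpha}\ge\rho^{-\alpha}$. Every barycenter is thus at most $\rho p_1$, and in the same way at most $\rho p_2$.

It remains to check Assumption 1. We have $|W_u-1|\le3t\,\mathbf 1\{z\le-1\}$, so the chi-squared bound gives
$$
D_{\rm KL}(p_1\|p_+)\le\mathbb E_{p_+}(W_u-1)^2\le18t^2/\rho\le\varepsilon^2/2 .
$$
Let $P_\pm=p_\pm F$. By (T1), for any $\varepsilon_0>0$ we can choose the grid, independently of $u$, so that $D_{\rm KL}(P_+\|\hat P_1)$ and $D_{\rm KL}(P_-\|\hat P_2)$ are at most $\varepsilon_0^2$. The negative part of $\log(P_+/\hat P_1)$ has $P_+$-mean at most $\mathrm{TV}(P_+,\hat P_1)\le\varepsilon_0$. Its positive part therefore has mean at most $\varepsilon_0^2+\varepsilon_0$. Since $P_1\le2P_+$,
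$$
D_{\rm KL}(P_1\|\hat P_1)=D_{\rm KL}(p_1\|p_+)+\mathbb E_{P_1}\log\frac{P_+}{\hat P_1}\le\frac{\varepsilon^2}2+2(\varepsilon_0^2+\varepsilon_0).
$$
For small $\varepsilon_0$, Assumption 1 holds for all $u$ and all $i$. Every estimator thus has error $\gtrsim\min(1,\sqrt\rho\,\varepsilon)$ with probability at least $1/8$ for some $u$. ∎

### C.6 Proof of Theorem 4

**(a)** The laws $\hat p_\lambda$ need not form an exponential family. We approximate their densities by polynomials in $\lambda$.

Under $\hat P_1$, the innovations $\xi_l=(x_{l-1}-a^1_l(x_l))/\sqrt v$ are independent standard Gaussian vectors. Put
$$
b_l=\frac{a^\lambda_l(x_l)-a^1_l(x_l)}{\sqrt v},\qquad Y=\sum_l\langle b_l,\xi_l\rangle,\qquad W=\sum_l\|b_l\|^2 .
$$
The vectors $b_l$ are affine in $\lambda$, and $W\le\kappa$ by Assumption 3 and convexity. For $z\in\mathbb C$ write
$$
\mathcal L(z)=\exp(zY-z^2W/2)=\sum_{j\ge0}c_jz^j .
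$$
For each path, $c_j$ is a polynomial in $\lambda$ of degree at most $j$.

For real $t$, $\mathcal L(t)$ is the density, relative to $\hat P_1$, of the chain with means $a^1_l+t\sqrt v\,b_l$. Thus $\mathbb E_{\hat P_1}\mathcal L(t)=1$ and $\mathcal L(1)=S_\lambda/\hat P_1$. Moreover,
$$
|\mathcal L(z)|=\mathcal L(\operatorname{Re}z)\,e^{(\operatorname{Im}z)^2W/2}.
$$
Cauchy's formula on $|z|=2$ gives $\mathbb E_{\hat P_1}|c_j|\le e^{2\kappa}2^{-j}$. With $D=\lceil3\kappa+\log_2n\rceil$, define
$$
g_\lambda(x_0)=\int\hat P_1(\omega)\sum_{j\le D}c_j\;dx_1\cdots dx_N .
$$
Then $\|g_\lambda-\hat p_\lambda\|_1\le e^{2\kappa}2^{-D}\le1/n$.

The coefficient of each monomial in $\lambda$ is a polynomial in the $\xi_l$ with bounded coefficients, so it is $\hat P_1$-integrable. By Fubini's theorem, $g_\lambda(x_0)$ is a polynomial in $\lambda$ of degree at most $D$ outside a single null set. On that set we put $g_\lambda=0$.

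Let $\check\lambda$ be given by (2) on $\mathbb R^d$, with $G_\lambda=\hat p_\lambda$, these $g_\lambda$ and $D$, and the empirical law of the target sample in place of $Q_n$. Scheffé's lemma gives TV-continuity, and (T3) gives condition (ii) of Lemma 1.

For condition (i), put $\Delta=\hat p_\lambda-\hat p_{\lambda'}$ and $\Delta'=g_\lambda-g_{\lambda'}$. On the symmetric difference of $\{\Delta>0\}$ and $\{\Delta'>0\}$ we have $|\Delta|\le|\Delta-\Delta'|$. Hence
$$
\int_{\Delta>0}\Delta-\int_{\Delta'>0}\Delta\le\|\Delta-\Delta'\|_1\le2/n .
$$
Lemma 1 now proves (a), because $s\log(2eDk/s)\le k\log(2eD)\lesssim k\log(eK)$ for $s\le k$.

**(b)** We use a chain with two steps. The first produces a Gaussian vector whose mean is proportional to $\lambda$. The second replaces that vector by small Fourier features. The resulting output laws are all close to $\gamma$, yet many of them are pairwise separated.

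Put
$$
q=k-1,\qquad J=\lfloor K^{1/8}\rfloor,\qquad\tau^2=c_1\min\{1,k(\log K)/n\},
$$
with $c_1$ a small constant. Taking $C$ large in the hypothesis $K\ge Ck^4$ ensures $J\ge8$.

We first show that $\kappa\log(1/\tau)\ge K/8$. If $\kappa\ge\log n$, this follows from $\kappa\ge K/2$ and $\log(1/\tau)\ge1$. Otherwise $K\le2\log n$, so $k\log K\le K^2\lesssim\sqrt n$. Then $\tau^2\le n^{-1/2}$ for small $c_1$, and $\log(1/\tau)\ge\frac14\log n\ge K/8$.

Let $\mathcal I=\{0,\dots,J-1\}^q$, and define frequencies $\beta_r=2\pi q\,r/\sqrt\kappa$ for $r\in\mathcal I$. For large $C$,
$$
\|\beta_r\|^2\le\frac{4\pi^2q^3J^2}{\kappa}\le\frac{K}{16\kappa}\le\frac12\log\frac1\tau .
$$
Identify $\mathbb C^{\mathcal I}$ with $\mathbb R^d$, where $d=2J^q$. Define
$$
\Phi(y)=\tau J^{-q/2}\Big(e^{\|\beta_r\|^2/2}\,e^{\mathrm i\langle\beta_r,y\rangle}\Big)_{r\in\mathcal I},\qquad y\in\mathbb R^q .
$$
The frequency bound gives $\|\Phi(y)\|\le\tau^{3/4}$ for all $y$.

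Take $N=2$ and $h=\frac12\log2$, so that $v=1$. Any measurable means are realized by suitable networks. Choose $a^1_2=0$ and $a^{i+1}_2=\sqrt\kappa\,e_i$ for $i\le q$. For every $i$, let $a^i_1(x)$ be $\Phi$ evaluated at the first $q$ coordinates of $x$. Assumption 3 holds, and $\hat p_\lambda$ is the law of $\Phi(Y)+\xi$, where
$$
Y\sim\mathcal N\big(\sqrt\kappa\,(\lambda_2,\dots,\lambda_k),I_q\big)
$$
and $\xi\sim\gamma$ is independent of $Y$.

For $j\in\mathcal I$, take $(\lambda_2,\dots,\lambda_k)=j/(qJ)$ and put the remaining weight on $\lambda_1$. Call the output law $\nu_j$. The Gaussian characteristic function gives
$$
\mathbb E_j\Phi(Y)=\tau u_j,\qquad u_j=J^{-q/2}\big(e^{2\pi\mathrm i\langle r,j\rangle/J}\big)_{r\in\mathcal I},
$$
and the vectors $u_j$ are orthonormal.

Let $Y'$ be an independent copy of $Y$. The chi-squared formula for Gaussian mixtures, and $e^t-1\le t+t^2$ for $|t|\le1$, give
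$$
D_{\rm KL}(\nu_j\|\gamma)\le\mathbb E_je^{\langle\Phi(Y),\Phi(Y')\rangle}-1\le\tau^2+\tau^3\le2\tau^2 .
$$
For the separation, test with $x\mapsto\sin\langle u_j,x\rangle$. Its mean under $\nu_{j'}$ is $e^{-1/2}\,\mathbb E_{j'}\sin\langle u_j,\Phi(Y)\rangle$. Since $|\sin t-t|\le|t|^3/6$, this differs from $e^{-1/2}\tau\mathbf 1\{j=j'\}$ by at most $\tau^{9/4}$. For small $c_1$, we get $\mathrm{TV}(\nu_j,\nu_{j'})\ge\tau/4$ whenever $j\ne j'$.

Finally, $2n\tau^2\le2c_1k\log K\le\frac12\log J^q$ for small $c_1$. Applying (T4) to these $J^q$ laws with $\nu_*=\gamma$ gives error at least $\tau/8$ with probability at least $1/8$. ∎
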